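# A Short Proof of Sontag's Theorem on Critical Points of Analytic Least-Squares Problems and Sigmoidal Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sontag proved that, when an analytic family with $r$ parameters is fitted to $N\ge 2r+1$ generic samples, only countably many functions arise from critical points of the quadratic loss, and only finitely many if the family is definable. For networks with one hidden layer of $\tanh$ units he bounded the number of critical parameters explicitly. We derive all of these results from one statement about the Hessian, whose proof needs only the rank theorem and the identity theorem. One further paragraph lowers the sample size to $r+1$.

## 1 Introduction

A sigmoidal network with $m$ inputs and one hidden layer of $K$ units computes a function

$$\beta(x,u)=c_0+\sum_{i=1}^K c_i\tanh(A_iu+b_i),\qquad u\in\mathbb R^m, \tag{1}$$

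where the $A_i$ are row vectors and the parameter $x=(A,b,c)$ has $r=K(m+2)+1$ entries. Parameters for which a unit could be deleted, or merged with another, are discarded. The remaining ones are called irreducible. To train the network on data $d=(u_1,\dots,u_N,y_1,\dots,y_N)$, one searches for a minimum of

$$E_d(x)=\frac12\sum_{j=1}^N\bigl(\beta(x,u_j)-y_j\bigr)^2 . \tag{2}$$

A local search may stop at any critical point, so one would like to know how many there are.

Sontag [11, Corollary 6.4] showed that, for $N\ge 2r+1$, there are at most $2^{8(NK)^2}$ irreducible critical parameters, provided that the data avoid finitely many analytic submanifolds of positive codimension. He reached this bound through countability and finiteness theorems for general analytic families [11, Theorems 2–4]. His argument has two halves. One shows that critical points produce only countably many vectors of fitted values, by means of Sard's theorem and focal points. The other shows that the values at $2r+1$ generic inputs determine the function (see also [12]). Both depend on stratification theorems for semianalytic sets and analytic maps.

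We replace the two halves by a single assertion, Theorem 1: *for generic data, a null vector of the Hessian at a critical point does not change the function $\beta(x,\cdot)$ to first order.* If this were false, a critical point $x$ and an offending null vector $v$ could be chosen analytically over an open set of data. Differentiating with respect to the targets shows that every input $u_j$ is then a zero of the nonzero analytic function $v\cdot\nabla_x\beta(x,\cdot)$. But the $2r$ numbers $(x,v)$ cannot follow $2r+1$ inputs that move independently.

Our Theorems 2–4 contain the theorems with the same numbers in [11], and Corollary 5.5 gives the explicit bound with $4$ in place of $8$. No use is made of distinguishing sets, semianalytic or subanalytic geometry, or Sard's theorem. For $\tanh$, the critical points turn out to be nondegenerate. They can therefore be counted directly from the $r$ gradient equations, with no auxiliary variables and no prior proof of finiteness. Two general tools are kept from [11], for the final counting steps: order-minimality, for the assertions about definable families and the shape of the exceptional set, and Khovanskii's Bézout bound, in its basic form.

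Several ideas come from earlier work. Playing $2r+1$ inputs against $2r$ unknowns is Sontag's count, later extended in the finite witness theorem of [2]. Grohs and Trödler [6, Theorem 2.8] apply that theorem, which rests on subanalytic dimension theory, to pairs $(x,v)$ in order to show that sampled Jacobians have full rank. This is the closest precedent for Step 3 of our proof. Step 2 is an infinitesimal form of the focal point argument [9, §6]. A passage from a rank condition to countably many functions occurs, for interpolation equations, in [13, Theorem 5.3]. The two lemmas on networks in Section 5 are known [1, 5, 15], and we include their proofs. Related results are the generic finiteness theorem of Fefferman and Markel [4] for multilayer nets, and the typical Morse property for shallow nets in [3, Chapter 8].

Section 2 fixes terminology, and Section 3 proves Theorem 1. Section 4 deduces the results for general families, and Section 5 those for networks. Section 6, which is not needed for Sontag's theorems, shows that $r+1$ samples suffice. Appendix A proves the one lemma on analytic functions that we use, and Appendix B states what is needed from order-minimality.

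## 2 Analytic Families

Manifolds are real-analytic and second countable, submanifolds are embedded, and "countable" includes "finite." A subset of a manifold is *thin* if countably many submanifolds of positive codimension cover it. Thin sets have measure zero, and a property is *generic* if it holds outside a thin set. A set is *finitely thin* if it is a finite union of connected submanifolds of positive codimension.

**Definition 2.1** An *architecture* is an analytic function $\beta:\mathbb X\times\mathbb U\to\mathbb R$, where $\mathbb X$ is a manifold of dimension $r$ and $\mathbb U$ is a connected manifold of dimension $m$. It is *definable* if $\mathbb X\subseteq\mathbb R^r$ and $\mathbb U\subseteq\mathbb R^m$ are open, and $\mathbb X$, $\mathbb U$, $\beta$ are definable in the sense of Appendix B. □

The space of data is $\mathbb D=\mathbb U^N\times\mathbb R^N$. For $d\in\mathbb D$, let $C_d\subseteq\mathbb X$ be the set of critical points of the loss (2). The functions $\beta(x,\cdot)$ with $x\in C_d$ are the *critical functions*. They correspond one-to-one to the "critical classes" of [11].

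**Remark 2.2** Connectedness of $\mathbb U$ enters [11] through its Theorem 1, and it cannot be dropped. Take $\mathbb X=\mathbb R$ and $\mathbb U=\mathbb R\setminus\{0\}$, with $\beta(x,u)=x$ for $u>0$ and $\beta(x,u)=0$ for $u<0$. When all the $u_j$ are negative, every function in the family is critical. □

## 3 Null Vectors of the Hessian

In this section $\mathbb X$ is open in $\mathbb R^r$. Write $g(x,u)=\nabla_x\beta(x,u)$, so that

$$\nabla E_d(x)=\sum_{j=1}^N\bigl(\beta(x,u_j)-y_j\bigr)\,g(x,u_j), \tag{3}$$

and let $H_d(x)$ be the Hessian of $E_d$.

**Theorem 1** *Let $N\ge 2r+1$. There is a thin set $F\subseteq\mathbb D$ such that, for $d\notin F$,*

$$\nabla E_d(x)=0\ \text{ and }\ H_d(x)v=0\quad\Longrightarrow\quad v\cdot g(x,\cdot)\equiv0 . \tag{4}$$

*If the architecture is definable, $F$ can be taken finitely thin.*

*Proof.* Let $F$ be the set of data for which (4) fails. Rescaling $v$, we see that $F$ is the projection to $\mathbb D$ of the set $Z\subseteq\mathbb D\times\mathbb X\times\mathbb R^r\times\mathbb U$ of solutions $(d,x,v,w)$ of the analytic equations

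$$\nabla E_d(x)=0,\qquad H_d(x)v=0,\qquad v\cdot g(x,w)=1 . \tag{5}$$

Suppose that $F$ is not thin.

*Step 1: an analytic solution.* By Lemma A.2, $Z$ is a countable union of submanifolds on each of which the projection has constant rank. Those on which the rank is less than $\dim\mathbb D$ have thin images. So on one of them the projection is a submersion, and it has a local right inverse. This gives analytic maps $x(d),v(d),w(d)$ that solve (5) on a nonempty open set $\Omega\subseteq\mathbb D$. For $d\in\Omega$, put

$$\psi_d=v(d)\cdot g(x(d),\cdot).$$

This analytic function on $\mathbb U$ is not identically zero, since $\psi_d(w(d))=1$.

*Step 2: moving the targets.* Differentiate the identity $\nabla E_d(x(d))=0$ with respect to $y_j$. By (3),

$$H_d(x(d))\,\frac{\partial x}{\partial y_j}=g(x(d),u_j).$$

The Hessian is symmetric and annihilates $v(d)$, so taking the inner product with $v(d)$ gives

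$$\psi_d(u_j)=0\qquad\text{for all } d=(u,y)\in\Omega\text{ and all } j . \tag{6}$$

*Step 3: moving the inputs.* Fix $d^0=(u^0,y^0)\in\Omega$. Since $\mathbb U$ is connected, $\psi_{d^0}$ does not vanish identically on any nonempty open set. Hence a coordinate ball around $u_j^0$ contains a straight segment $\gamma_j:[0,1]\to\mathbb U$ with $\gamma_j(0)=u_j^0$ and $\psi_{d^0}(\gamma_j(1))\ne0$. Put

$$d(t)=\bigl(\gamma_1(t_1),\dots,\gamma_N(t_N),y^0\bigr),\qquad t\in(0,\varepsilon)^N .$$

By continuity, if $\varepsilon$ is small then

$$d(t)\in\Omega\quad\text{and}\quad\psi_{d(t)}(\gamma_j(1))\neq0\qquad\text{for all } t \text{ and all } j . \tag{7}$$

Because $N>2r$, the map $t\mapsto\bigl(x(d(t)),v(d(t))\bigr)\in\mathbb R^{2r}$ is constant along some nonconstant arc (Fact A.1(c)). Along this arc, $\psi_{d(t)}$ is one fixed function $\psi$. Each $\psi\circ\gamma_j$ is analytic on $[0,1]$ and, by (7), not identically zero. It therefore has finitely many zeros, and by (6) $t_j$ is one of them. So the arc lies in a finite set, which is absurd. Thus $F$ is thin.

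In the definable case, (5) shows that $F$ is definable. By Fact B.1(a) it is a finite union of connected submanifolds. None of them is open, because $F$ has measure zero. ■

## 4 Critical Functions

**Theorem 2** *For any architecture and any $N\ge 2r+1$, there are only countably many critical functions for generic $(u,y)\in\mathbb D$. Moreover, for generic $u$, this conclusion holds for generic $y$.*

*Proof.* Countably many charts cover $\mathbb X$, so we may assume that $\mathbb X$ is open in $\mathbb R^r$. Take $F$ from Theorem 1, and let $d\notin F$. By Lemma A.2, $C_d$ is a countable union of connected submanifolds $S$. Since $\nabla E_d$ vanishes on $S$, every vector $v$ tangent to $S$ at $x$ satisfies $H_d(x)v=0$. By (4), each function $\beta(\cdot,w)$ has zero derivative along $S$. Thus each $S$ contributes a single critical function.

The second assertion follows by slicing $F$. By Lemma A.2, we can cover $F$ by countably many submanifolds of positive codimension on each of which the projection $(u,y)\mapsto u$ has constant rank. Those on which it is not a submersion have thin images, and a generic $u$ avoids all these images. Each of the others meets $\{u\}\times\mathbb R^N$ in a submanifold of dimension less than $N$, or not at all. ■

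### 4.1 Definable Families

**Theorem 3** *For a definable architecture and $N\ge 2r+1$, there are an integer $\kappa$ and a finitely thin set $F\subseteq\mathbb D$ such that every $d\notin F$ has at most $\kappa$ critical functions.*

*Proof.* Take $F$ from Theorem 1, and let $d\notin F$. By the preceding proof, each continuous function $\beta(\cdot,w)$ takes only countably many values on $C_d$. It is therefore constant on every connected component of $C_d$. By Fact B.1(b), the number of components has a bound $\kappa$ independent of $d$. ■

## 5 Networks with One Hidden Layer

Let $m,K\ge1$, and let $\theta:\mathbb R\to\mathbb R$ be odd and analytic.

**Definition 5.1** The *irreducible network with activation $\theta$* is the architecture (1), with $\theta$ in place of $\tanh$. Here $\mathbb U=\mathbb R^m$, and $\mathbb X\subseteq\mathbb R^r$ is the open set on which

$$c_i\ne0,\qquad A_i\ne0,\qquad (A_i,b_i)\ne\pm(A_l,b_l)\ \text{ for } l\ne i,$$

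for all $i,l\in\{1,\dots,K\}$. □

This architecture is definable whenever $\theta$ is. Following [1, 11], we say that $\theta$ has *property IP* if the functions $1,\theta(a_1s+b_1),\dots,\theta(a_ns+b_n)$ of $s\in\mathbb R$ are linearly independent for every finite list of distinct pairs $(a_i,b_i)$ with $a_i>0$.

**Lemma 5.2** ([1, 15]) If $\theta$ has property IP, at most $2^KK!$ irreducible parameters give the same function.

*Proof.* Let $(A,b,c)$ and $(A',b',c')$ give the same function. By avoiding finitely many hyperplanes, choose $e\in\mathbb R^m$ so that $a\mapsto ae$ is one-to-one on the finite set consisting of $0$ and all the $\pm A_i,\pm A_i'$. Reversing the sign of a unit $(A_i,b_i,c_i)$ does not change the function, so we may assume that all $A_ie$ and $A_i'e$ are positive. The pairs $(A_ie,b_i)$ are distinct, and so are the pairs $(A_i'e,b_i')$.

Now set $u=se$, and use IP to compare coefficients. Since no unit has coefficient zero, the two lists of pairs agree up to order, with equal coefficients, and $c_0=c_0'$. By the choice of $e$, the corresponding rows of $A$ and $A'$ agree too. So the two parameters differ only by a permutation of the units and sign reversals. ■

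**Theorem 4** *Let $\theta$ be definable and have property IP, and let $N\ge 2r+1$. For data outside a finitely thin set, the number of critical parameters of the irreducible network is bounded by a constant independent of the data.*

*Proof.* Theorem 3 and Lemma 5.2 give the bound $2^KK!\,\kappa$. ■

### 5.1 The Bound for tanh

Of the preceding results, this subsection uses only Theorem 1. The next lemma is due to Fukumizu [5]. We prove it by isolating a pole, as in [1].

**Lemma 5.3** For the irreducible $\tanh$ network, $v\cdot g(x,\cdot)\equiv0$ implies $v=0$.

*Proof.* Write $v=(\dot A,\dot b,\dot c)$. Choose $e\in\mathbb R^m$ so that $a\mapsto ae$ is one-to-one on the finite set consisting of $0$ and all the $\pm A_i,\dot A_i$. Put $a_i=A_ie\neq 0$ and $\dot a_i=\dot A_ie$. On the line $u=se$ the hypothesis reads

$$\dot c_0+\sum_{i=1}^K\Bigl[\dot c_i\tanh(a_is+b_i)+c_i(\dot a_is+\dot b_i)\tanh'(a_is+b_i)\Bigr]=0 , \tag{8}$$

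and this extends to an identity of meromorphic functions on $\mathbb C$. At the odd multiples of $\pi\sqrt{-1}/2$, $\tanh$ has simple poles and $\tanh'$ has double poles. They have no other poles.

Call a unit $i$ *active* if $(\dot a_i,\dot b_i,\dot c_i)\ne0$. If there are active units, choose one with $|a_i|$ largest, and define $s_0$ by $a_is_0+b_i=\pi\sqrt{-1}/2$. The $i$th bracket has a pole at $s_0$. Indeed, if $(\dot a_i,\dot b_i)\ne0$ the pole is double, because $c_i\ne0$ and $s_0$ is not real. Otherwise $\dot c_i\ne0$ and the pole is simple.

Some other active unit $l$ must cancel this pole. Since

$$a_ls_0+b_l=\frac{a_l}{a_i}\cdot\frac{\pi\sqrt{-1}}2+\Bigl(b_l-\frac{a_l}{a_i}\,b_i\Bigr),$$

the ratio $a_l/a_i$ must be an odd integer, and $b_l=(a_l/a_i)b_i$. Maximality of $|a_i|$ then gives $(a_l,b_l)=\pm(a_i,b_i)$. By the choice of $e$, this means $(A_l,b_l)=\pm(A_i,b_i)$, contrary to irreducibility.

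So no unit is active. The choice of $e$ now gives $\dot A=0$, and (8) gives $\dot c_0=0$. ■

We count with Khovanskii's bound ([7, Chapter I]; see also [14, Theorem 4.2]).

**Fact 5.4** Let $\ell_1,\dots,\ell_q$ be linear forms on $\mathbb R^r$, and let $P_1,\dots,P_r$ be real polynomials of degree at most $\delta$ in $r+q$ variables. The system $P_k(x,e^{\ell_1(x)},\dots,e^{\ell_q(x)})=0$, $k=1,\dots,r$, has at most

$$2^{q(q-1)/2}\,\delta^r\,(1+r\delta)^q$$

solutions in $\mathbb R^r$ at which its Jacobian is invertible. □

**Corollary 5.5** For the irreducible $\tanh$ network and $N\ge 2r+1$, there is a finitely thin set $F\subseteq\mathbb D$ with the following property. For every $d\notin F$, all critical points of $E_d$ are nondegenerate, and there are fewer than $2^{4(NK)^2}$ of them.

*Proof.* Take $F$ from Theorem 1, and fix $d\notin F$. By (4) and Lemma 5.3, the Hessian is invertible at every critical point.

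Consider the $q=NK$ functions $z_{ij}=e^{2(A_iu_j+b_i)}$, which are exponentials of linear forms in $x$. At the point $A_iu_j+b_i$,

$$\tanh=\frac{z_{ij}-1}{z_{ij}+1},\qquad \tanh'=\frac{4z_{ij}}{(z_{ij}+1)^2}.$$

Let $Q=\prod_{i,j}(1+z_{ij})>0$. Then $Q\,(\beta(x,u_j)-y_j)$ is a polynomial in $(x,z)$ of degree at most $q+1$, and the entries of $Q^2g(x,u_j)$ are polynomials of degree at most $2q$. By (3), the system $Q^3\nabla E_d=0$ has the form required in Fact 5.4, with $\delta=3q+1$. At each point of $C_d$ its Jacobian is the invertible matrix $Q^3H_d$.

Since $q\ge N>r\ge4$, we have $\delta\le2^q$ and $1+r\delta\le q\delta\le2^{2q}$. Therefore

$$\operatorname{card}C_d\le 2^{q^2/2}\cdot2^{q^2}\cdot2^{2q^2}<2^{4q^2}.\qquad ■$$

**Remark 5.6** In Corollary 5.5, order-minimality serves only to improve "thin" to "finitely thin." Nondegeneracy, finiteness and the bound for generic data do not depend on it. □

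## 6 Fewer Samples

The number $2r+1$ is optimal for identifying a function from its samples [12]. Our argument does not identify functions, and it can manage with fewer samples by holding only $x$ fixed along the arc.

**Theorem 5** *Theorems 1–4 and Corollary 5.5 hold for every $N\ge r+1$.*

*Proof.* Only Step 3 in the proof of Theorem 1 used more than $N>r$. Keep Steps 1 and 2, and write $g_j(d)=g(x(d),u_j)$. Choose $d^0\in\Omega$ at which the span of $g_1,\dots,g_N$ has its largest dimension, $k$. After renumbering the samples and shrinking $\Omega$ around $d^0$, the vectors $g_1,\dots,g_k$ form a basis of this span at every point of $\Omega$.

Choose the segments $\gamma_j$ as before. This time, obtain $d(t)$ from $d^0$ by replacing $y_j^0$ with $y_j^0+t_j$ for $j\le k$, and $u_j^0$ with $\gamma_j(t_j)$ for $j>k$. Again (7) holds for small $\varepsilon$.

Because $N>r$, the point $x(d(t))$ is constant along some nonconstant arc. Then $g_1,\dots,g_k$ are constant along the arc, and hence so is the span of all the $g_j$. Fix a point $t^*$ of the arc. By (6), $v(d(t^*))$ is orthogonal to this span, so $\psi_{d(t^*)}(\gamma_j(t_j))=0$ all along the arc, for each $j>k$. As before, (7) forces these $t_j$ to be constant. By (3), the equation $\nabla E_{d(t)}(x)=0$ now says that $\sum_{j\le k}t_jg_j$ is constant. So $t_1,\dots,t_k$ are constant as well, a contradiction. ■

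**Remark 6.1** For Theorem 1, the number $r+1$ cannot be lowered. Take $\beta(x,u)=\prod_{i=1}^r(x_i-u)^3$ on $\mathbb R^r\times\mathbb R$ (compare [13, Example 2.7]). Given any data with $N\le r$, choose $x$ with $x_j=u_j$ for all $j\le N$. The gradient and the Hessian of $E_d$ both vanish at $x$, but $g(x,\cdot)\not\equiv0$. □

## A A Lemma on Analytic Functions

By the rank theorem, an analytic map of constant rank is linear in suitable local analytic coordinates. We use three immediate consequences.

**Fact A.1** Let $\pi:S\to D$ be an analytic map between nonempty manifolds.

(a) If $\pi$ has constant rank less than $\dim D$, then $\pi(S)$ is thin.

(b) If $\pi$ has constant rank $\dim D$, it has an analytic right inverse on some nonempty open set, and its nonempty fibres are submanifolds of dimension $\dim S-\dim D$.

(c) If $\dim S>\dim D$, then $\pi$ is constant along some nonconstant arc. □

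For (a), cover $S$ by countably many of the coordinate neighborhoods just mentioned. For (c), work near a point of maximal rank, where the rank is constant.

The proof of the following lemma uses a classical device, the lowest nonvanishing derivative, as in [10].

**Lemma A.2** Let $\pi:M\to D$ be an analytic map of manifolds, and let $Z\subseteq M$ be the common zero set of finitely many analytic functions (possibly $Z=M$). Then $Z$ is a countable union of connected submanifolds on each of which $\pi$ has constant rank.

*Proof.* Summing squares, write $Z=\{h=0\}$. We use induction on $n=\dim M$, the case $n=0$ being trivial. By second countability, we may assume that $M$ is an open ball in $\mathbb R^n$ and that $\pi$ maps it into one chart.

If $h\not\equiv0$, let $\varphi=h$. If $h\equiv0$, let $\varphi$ be a minor of the Jacobian of $\pi$, of the largest possible size, that is not identically zero (take $\varphi=1$ if $\pi$ is constant). In either case $Z\cap\{\varphi\ne0\}$ is an open set, possibly empty, on which $\pi$ has constant rank. Its components are submanifolds of the required kind.

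At each zero of $\varphi$, some partial derivative of $\varphi$ is nonzero, by the identity theorem. Taking one of least order shows that the point lies on one of the countably many sets

$$\Sigma_\alpha=\{\partial^\alpha\varphi=0,\ \nabla\partial^\alpha\varphi\ne0\},$$

where $\alpha$ is a multi-index. Each nonempty $\Sigma_\alpha$ is a submanifold of dimension $n-1$. The induction hypothesis, applied to the restrictions of $h$ and $\pi$ to each $\Sigma_\alpha$, covers the rest of $Z$. ■

## B Two Facts about Order-Minimality

A subset of $\mathbb R^n$ is *definable* if it is given by a first-order formula built from real constants, $+$, $\cdot$, $<$, the exponential function, and restrictions to compact cubes of functions analytic near those cubes. A function is definable if its graph is; $\tanh$ is an example. Projections of definable sets are definable. So are partial derivatives of smooth definable functions, because limits are expressed by first-order formulas.

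This structure is order-minimal [16]. Part (a) below is its analytic cell decomposition [16, Theorem 8.8]. Part (b) holds in every order-minimal structure on the real field [8].

**Fact B.1**

(a) Every definable set is a finite union of connected embedded analytic submanifolds.

(b) If $C\subseteq\mathbb R^p\times\mathbb R^r$ is definable, there is an integer $\kappa$ such that every fibre $\{x:(d,x)\in C\}$ has at most $\kappa$ connected components. □
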